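\documentclass[final,3p]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\poly}{\operatorname{poly}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\CI}{\textsc{ConsistentIntensities}[\mathcal{F}]}

\begin{document}

\begin{frontmatter}
\title{Phase retrieval from just enough measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Almost every real $M$-dimensional signal is determined up to sign by $M+1$ intensity measurements, but recovering it is $\NP$-hard no matter how those measurements are designed.
This paper asks how many more measurements it takes before design can make the problem easy.
We show that every almost injective ensemble of $M+k$ rational vectors encodes the subset sum problem on about $M/(2k)$ numbers, and we give an ensemble for which phase retrieval reduces to subset sum on about $M/k$ numbers.
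It follows that every design is $\NP$-hard when $k\leq M^{1-\alpha}$ for fixed $\alpha>0$, and that under the exponential time hypothesis, the threshold for polynomial-time phase retrieval is $M+\Theta(M/\log M)$ measurements.
We then find the same threshold without any complexity assumption: the best tight frames of $M+k$ vectors amplify noise at a typical signal by $2^{M/k}$, up to polynomial factors.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Let $\Phi=\{\varphi_n\}_{n=1}^N\subseteq\mathbb{R}^M$ be an ensemble of measurement vectors, viewed as the columns of a matrix.
In \textit{phase retrieval}, one seeks $\pm x$ from the intensities $|\langle x,\varphi_n\rangle|^2$, or equivalently, from the vector of magnitudes $|\Phi^*x|$.
We call $\Phi$ \textit{almost injective} if these data determine $\pm x$ for almost every $x$, and \textit{full spark} if any $M$ of its members span.
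Determining all signals takes $2M-1$ vectors, whereas every full spark ensemble with $N\geq M+1$ is almost injective~\cite{BCE,FMNW}.
This paper concerns the range in between, which we parametrize by the \textit{excess} $k:=N-M$.

Fickus, Mixon, Nelson and Wang~\cite[Section~4]{FMNW} proved a hardness theorem of an unusual kind for $k=1$.
Most reductions build a measurement matrix to suit the instance being encoded, and so they only show that some ensembles are bad.
Theirs applies to \textit{every} efficiently computable family of full spark ensembles, which leaves the designer no way out.
How large must the excess be before there is a way out?
The closest results we know of are the following:

\begin{itemize}
\item Semidefinite programming recovers all signals from $CM$ Gaussian vectors when $C$ is a large enough constant~\cite{CL}.
\item Vandermonde ensembles allow polynomial-time phase retrieval when $N=2M-O(1)$. When the nodes are part of the input, the problem is $\NP$-complete for $N=(1+c)M+O(1)$ and any $c\in[0,1)$. Both results are due to Przyby{\l}ek and Siedlecki~\cite{PS}.
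\item If a signal is fixed first and $M+1$ Gaussian vectors are drawn afterward, then lattice reduction recovers that signal with high probability~\cite{AHSS,SZB}. As in~\cite{FMNW}, we instead ask for algorithms that succeed on every input.
\end{itemize}

None of these rules out all designs for any $k>1$.
In Section~2, we show that every almost injective rational ensemble of excess $k$, full spark or not, encodes arbitrary subset sum instances with $\lfloor N/(2k-1)\rfloor-1$ numbers.
As a result, the theorem of~\cite{FMNW} extends from $k=1$ to $k=O(M^{1-\alpha})$ for any $\alpha>0$, and the exponential time hypothesis excludes polynomial time whenever $k=o(M/\log M)$.
Under randomized reductions, the hardness persists for signals that are uniquely determined by their measurements.

Section~3 shows that this is sharp.
A simple ensemble of excess $k$ reduces phase retrieval to subset sum with $\lceil(M-1)/k\rceil$ numbers, and so the threshold for polynomial time is
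\begin{equation*}
N=M+\Theta(M/\log M).
\end{equation*}
In particular, the smallest leading constant $C$ that permits polynomial time with $N=CM+o(M)$, which was asked for in~\cite{FMNW}, is $C=1$ in the real case; the transition takes place in the second-order term.
We also reach the threshold with full spark ensembles, by a random construction.

Finally, Section~4 turns from time to noise.
We determine, up to polynomial factors, the best stability that a tight frame of excess $k$ can offer a typical signal, and we find that it is polynomial precisely when $k=\Omega(M/\log M)$.

\section{Every small ensemble is hard}

In this section, we are handed an arbitrary almost injective ensemble, and we must encode a hard problem using the measurement values alone.
We begin by restating phase retrieval as a search for signs.
Throughout, $M\geq2$, the identity basis elements are denoted by $\delta_n$, and $\varepsilon\circ y$ is the entrywise product.

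Let $L\subseteq\mathbb{R}^N$ be the range of $\Phi^*$.
When $\Phi$ spans, $L$ is the null space of a $k\times N$ matrix $H=[h_1\cdots h_N]$ of rank $k$, which we call a \textit{check matrix}.
If $\Phi$ is rational, Gaussian elimination produces an integer check matrix in polynomial time.
Solving $|\Phi^*x|=b$ then amounts to finding $\varepsilon\in\{\pm1\}^N$ such that
\begin{equation}
\label{eq.signs}
H(\varepsilon\circ b)=\sum_{n=1}^N\varepsilon_nb_nh_n=0.
\end{equation}
We need only one consequence of almost injectivity:

\begin{lemma}
\label{lem.nonzero}
If $\Phi$ is almost injective, then $\Phi$ spans, $k\geq1$, and every column of a check matrix is nonzero.
\end{lemma}

\begin{proof}
If $\Phi$ did not span, we could add any vector orthogonal to $\Phi$ to a signal without changing its measurements.
For the other two claims, it suffices to show that $L$ contains no $\delta_n$.
If it did, then for each $y\in L$, the vector $y-2y_n\delta_n\in L$ would have the same magnitudes as $y$.
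This vector equals $\pm y$ only when $y_n=0$ or $y$ is a multiple of $\delta_n$, and both conditions define proper subspaces of $L$.
\end{proof}

When $k=1$, the $h_n$'s are nonzero scalars, and so rescaling turns \eqref{eq.signs} into any desired equation $\sum_j\pm a_j=0$.
This is the reduction in~\cite{FMNW}.
For larger $k$, the $h_n$'s may point in unrelated directions.
We will gather them into blocks, each of which imitates a single number $a_j$ by contributing $\pm a_jv$ for a common vector $v$.

To see what this requires, take $k=2$ and $v=(1,1)$.
The block $\{(1,0),(0,1)\}$ with coefficients $(a,a)$ contributes $av$, but its two signs can be changed separately, producing the unwanted contribution $a(1,-1)$.
Now add a third column $(-1,-1)$ and use coefficients $(R+a,R+a,R)$ for some huge $R$.
Changing all of the signs or none of them still gives $\pm av$, while every other choice leaves a residue of order $R$.
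If different blocks use different powers of $R$, such residues cannot cancel, and so each block must flip as a unit.

The following standard notion from matroid theory captures what the third column accomplished.
For $Y\subseteq\{1,\ldots,N\}$, write $r(Y)$ for the rank of $\{h_n\}_{n\in Y}$, and write $L_Y$ for the space of vectors in $L$ that are supported in $Y$.
Note that $\dim L_Y=|Y|-r(Y)$.

\begin{definition}
A nonempty set $X\subseteq\{1,\ldots,N\}$ is \textit{connected} if $r(S)+r(X\setminus S)>r(X)$ for every nonempty proper subset $S\subseteq X$.
\end{definition}

This is the same rank condition that characterizes almost injectivity in~\cite[Section~3]{FMNW}, now applied to part of the check matrix.

\begin{lemma}
\label{lem.rigid}
Suppose $X$ is connected and $\varepsilon\in\{\pm1\}^N$ satisfies $\varepsilon\circ u\in L$ for every $u\in L_X$.
Then $\varepsilon$ is constant on $X$.
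\end{lemma}

\begin{proof}
Put $S:=\{n\in X:\varepsilon_n=1\}$.
Each $u\in L_X$ is the sum of $\frac12(u+\varepsilon\circ u)\in L_S$ and $\frac12(u-\varepsilon\circ u)\in L_{X\setminus S}$, and so $L_X=L_S\oplus L_{X\setminus S}$.
Comparing dimensions gives $r(X)=r(S)+r(X\setminus S)$, which forces $S$ to be $\emptyset$ or $X$.
\end{proof}

We therefore want many disjoint connected blocks whose spans share a nonzero vector.
When $\Phi$ is full spark, any $k+1$ columns form a connected block that spans $\mathbb{R}^k$.
In general, though, the columns may be spread very unevenly among subspaces, and we have to locate the right subspace to work in.
The next lemma does so at the cost of at most a factor of $2$:

\begin{lemma}
\label{lem.packing}
Given nonzero $h_1,\ldots,h_N\in\mathbb{Q}^k$ and a positive integer $t\leq N/(2k-1)$, one can find in polynomial time disjoint connected sets $X_1,\ldots,X_t$ such that $\operatorname{span}\{h_n\}_{n\in X_j}$ is the same for every $j$.
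\end{lemma}

The proof uses the function $f(Y):=2r(Y)-1$, which is integer-valued, nondecreasing and submodular, the last meaning $f(Y)+f(Z)\geq f(Y\cup Z)+f(Y\cap Z)$.
Call $I$ \textit{sparse} if $|Y|\leq f(Y)$ for every nonempty $Y\subseteq I$.
For graphs, this is the count behind planar rigidity, and we borrow from Jord\'an~\cite{Jordan} the idea of packing bases for this count in order to pack connected pieces.
We also rely on three classical facts:
\begin{itemize}
\item[(i)] For any integer-valued nondecreasing submodular $f$, the sparse sets are the independent sets of a matroid~\cite[Section~11.1]{Oxley}.
\item[(ii)] In a matroid, $X$ can be partitioned into $t$ independent sets if every $Y\subseteq X$ has an independent subset of size at least $|Y|/t$. Such a partition can be found with polynomially many independence tests~\cite{Edmonds}.
\item[(iii)] An integer-valued submodular function with polynomially bounded values can be minimized in polynomial time, given the ability to evaluate it~\cite{GLS}.
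\end{itemize}
By fixing one member of $Y$ at a time, (iii) also lets us minimize over the nonempty subsets $Y$ of a given set.
In particular, sparsity can be tested in polynomial time.

\begin{proof}[Proof of Lemma~\ref{lem.packing}]
Call a nonempty set $Y$ \textit{dense} if $|Y|\geq tf(Y)$.
The whole index set is dense by the assumption on $t$.
Applying (iii) to $tf(Y)-|Y|$ tests whether a set has a dense subset, so we may discard indices one at a time for as long as a dense subset survives.
This ends with a dense set $X$ that has no dense proper subset.
If $|X|>tf(X)$, then removing one index would leave a dense set.
Thus,
\begin{equation}
\label{eq.dense}
|X|=tf(X),\qquad |Y|\leq tf(Y)\quad\text{for every nonempty }Y\subseteq X.
\end{equation}

We claim that $X$ satisfies the hypothesis of (ii) in the matroid of sparse sets.
Take a nonempty $Y\subseteq X$ and a maximal sparse subset $I\subseteq Y$.
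Call a nonempty $Z\subseteq I$ \textit{tight} if $|Z|=f(Z)$; every singleton is tight because the $h_n$'s are nonzero.
If tight sets $Z$ and $Z'$ intersect, then
\begin{equation*}
|Z|+|Z'|=f(Z)+f(Z')\geq f(Z\cup Z')+f(Z\cap Z')\geq|Z\cup Z'|+|Z\cap Z'|.
\end{equation*}
Equality must hold throughout, and so $Z\cup Z'$ is tight.
Hence the maximal tight sets $Z_1,\ldots,Z_m$ partition $I$.

Next, take $n\in Y\setminus I$.
Since $I\cup\{n\}$ is not sparse, some $Z\subseteq I$ has $|Z|+1>f(Z\cup\{n\})$, and $Z$ is nonempty since $f(\{n\})=1$.
Then $f(Z\cup\{n\})\leq|Z|\leq f(Z)$, which shows that $Z$ is tight and that $h_n$ lies in the span of the columns indexed by $Z$.
It follows that the sets $Y_i:=\{n\in Y:r(Z_i\cup\{n\})=r(Z_i)\}$ cover $Y$.
Since $f(Y_i)=f(Z_i)=|Z_i|$, \eqref{eq.dense} gives
\begin{equation*}
|Y|\leq\sum_{i=1}^m|Y_i|\leq t\sum_{i=1}^m|Z_i|=t|I|,
\end{equation*}
as claimed.

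Now use (ii) to partition $X$ into sparse sets $X_1,\ldots,X_t$.
Each has at most $f(X)$ elements, and so by \eqref{eq.dense}, each has exactly $f(X)$.
Then $f(X)=|X_j|\leq f(X_j)\leq f(X)$, meaning every $X_j$ has the same span as $X$.
Finally, for each nonempty proper subset $S\subseteq X_j$, sparsity gives
\begin{equation*}
2r(X_j)-1=|S|+|X_j\setminus S|\leq2r(S)+2r(X_j\setminus S)-2,
\end{equation*}
and so $X_j$ is connected.
\end{proof}

With these blocks in hand, we can carry out the plan from our example:

\begin{theorem}
\label{thm.embedding}
Given an almost injective $\Phi\subseteq\mathbb{Q}^M$ of size $N=M+k$ and integers $a_1,\ldots,a_t$ with $1\leq t\leq N/(2k-1)$, one can compute in polynomial time disjointly supported vectors $y^{(1)},\ldots,y^{(t)}\in\mathbb{Z}^N$ such that $b:=|\sum_jy^{(j)}|$ satisfies
\begin{equation}
\label{eq.embedding}
\big\{\Phi^*x:|\Phi^*x|=b\big\}
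=\bigg\{\sum_{j=1}^t\sigma_jy^{(j)}:\sigma\in\{\pm1\}^t,~\sum_{j=1}^t\sigma_ja_j=0\bigg\}.
\end{equation}
\end{theorem}

\begin{proof}
Compute an integer check matrix $H$, and obtain $X_1,\ldots,X_t$ from Lemmas~\ref{lem.nonzero} and~\ref{lem.packing}.
Let $v$ be any column indexed by $X_1$.
Since the blocks have a common span, we can solve $Hw^{(j)}=v$ with $w^{(j)}$ supported in $X_j$.
After multiplying $v$ and the $w^{(j)}$'s by a common denominator, all are integer vectors.
Put $u^{(0)}:=\sum_ja_jw^{(j)}$, and let $u^{(1)},\ldots,u^{(s)}$ list the members of integer bases for $L_{X_1},\ldots,L_{X_t}$.
Define
\begin{equation*}
R:=2+\max_{i,l}\sum_{n=1}^N|H_{in}u^{(l)}_n|,\qquad y:=\sum_{l=0}^sR^lu^{(l)},
\end{equation*}
and let $y^{(j)}$ be the part of $y$ supported in $X_j$.
Then $b=|y|$, and since $s\leq N$, all of this takes polynomial time.

The left-hand side of \eqref{eq.embedding} consists of the vectors $\varepsilon\circ y$ with $\varepsilon\in\{\pm1\}^N$ and
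\begin{equation*}
0=H(\varepsilon\circ y)=\sum_{l=0}^sR^lH(\varepsilon\circ u^{(l)}).
\end{equation*}
The entries of each $H(\varepsilon\circ u^{(l)})$ are integers of absolute value less than $R$.
Repeatedly reducing modulo $R$ and dividing by $R$ therefore shows that the sum vanishes only when every term does.
By Lemma~\ref{lem.rigid}, the vanishing of the terms with $l\geq1$ forces $\varepsilon$ to take a constant value $\sigma_j$ on each $X_j$.
Conversely, such an $\varepsilon$ sends each of $u^{(1)},\ldots,u^{(s)}$ to plus or minus itself, and so these terms vanish.
The remaining term is then $H(\varepsilon\circ u^{(0)})=(\sum_j\sigma_ja_j)v$, and $v\neq0$.
\end{proof}

To draw conclusions about complexity, call a family $\mathcal{F}=\{\Phi_M\}_{M=2}^\infty$ with $\Phi_M\subseteq\mathbb{Q}^M$ \textit{explicit} if $\Phi_M$ can be computed in time $\poly(M)$, and write $k(M)$ for its excess.
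The following problem comes from~\cite{FMNW}:

\begin{problem}[$\CI$]
The input is a dimension $M$ and a rational vector $b$.
Decide whether $|\Phi_M^*x|=b$ for some $x\in\mathbb{R}^M$.
\end{problem}

By a \textit{phase retrieval algorithm}, we mean one that outputs such an $x$ whenever there is one.
Running it with a clock and checking its output solves the decision problem.

Recall that \textsc{SubsetSum} asks whether some subcollection of given integers $a_1,\ldots,a_d$ sums to a given $z$.
The textbook proof that it is $\NP$-complete converts a \textsc{3Sat} formula with $m$ clauses into an instance with $O(m)$ numbers of $O(m)$ bits each~\cite[Section~34.5]{CLRS}.
By~\cite{IPZ}, the \textit{exponential time hypothesis} (ETH) implies that \textsc{3Sat} cannot be solved in time $2^{o(m)}$, and \textit{randomized ETH} implies the same for randomized algorithms.

\begin{theorem}
\label{thm.hard}
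Let $\mathcal{F}$ be any explicit family of almost injective ensembles.
\begin{itemize}
\item[(a)] If $k(M)=O(M^{1-\alpha})$ for some $\alpha>0$, then $\CI$ is $\NP$-complete.
\item[(b)] If $k(M)=o(M/\log M)$, then under ETH, $\CI$ cannot be solved in polynomial time. If $k$ is also nondecreasing, it cannot be solved in time $2^{o(M/k(M))}\poly(B)$, where $B$ is the input length.
\end{itemize}
\end{theorem}

\begin{proof}
The signs in \eqref{eq.signs} serve as a certificate, so the problem is in $\NP$.
Given a \textsc{SubsetSum} instance, set $a_{d+1}:=\sum_{j=1}^da_j-2z$.
Whenever $\sigma_{d+1}=1$, we have
\begin{equation*}
\sum_{j=1}^{d+1}\sigma_ja_j=2\bigg(\sum_{j\leq d,~\sigma_j=1}a_j-z\bigg).
\end{equation*}
Thus, solutions of the instance correspond bijectively to pairs $\pm\sigma$ with $\sum_j\sigma_ja_j=0$.
Compute $\Phi_2,\Phi_3,\ldots$ until reaching the first $M$ with $M/k(M)\geq2(d+1)$.
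Then Theorem~\ref{thm.embedding} applies with $t=d+1$, and it produces an equivalent instance of $\CI$ in time polynomial in $M$ and the length of the original instance.

In case (a), we have $M=O(d^{1/\alpha})$, and so this is a polynomial-time reduction.
In case (b), for each fixed $\eta>0$, the dimension $\lceil2^{\eta d}\rceil$ satisfies the required inequality once $d$ is large, and so $M=2^{o(d)}$.
A polynomial-time algorithm would then solve \textsc{3Sat} in time $2^{o(m)}$.
If $k$ is nondecreasing, the minimality of $M$ further gives
\begin{equation*}
\frac{M}{k(M)}\leq\frac{2(M-1)}{k(M-1)}<4(d+1),
\end{equation*}
and so an additional factor of $2^{o(M/k(M))}$ leads to the same contradiction.
\end{proof}

Someone who settles for almost injectivity has already given up on the ambiguous signals, and might hope that these are the only source of difficulty.
The next result dispels this hope:

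\begin{theorem}
\label{thm.unique}
Let $\mathcal{F}$ be as in Theorem~\ref{thm.hard}.
Suppose a polynomial-time algorithm recovers $\pm x$ from $|\Phi_M^*x|$ for every rational $x$ that these data determine up to sign.
Then $\NP=\mathsf{RP}$ in case (a), and randomized ETH fails in case (b).
\end{theorem}

\begin{proof}
Given a \textsc{SubsetSum} instance, draw weights $\omega_1,\ldots,\omega_d$ independently and uniformly from $\{1,\ldots,2d\}$.
By the isolation lemma~\cite{MVV}, if the instance has solutions, then with probability at least $1/2$, exactly one of them has minimum total weight.
Put $K:=2d^2+1$, and for each $W=0,\ldots,K-1$, form the instance with numbers $Ka_j+\omega_j$ and target $Kz+W$.
Its solutions are the original solutions of weight $W$.

Convert each of these instances to a vector $b$ as in the previous proof, run the algorithm on $b$ with a clock, and accept if some output is consistent with its data.
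We never accept an unsolvable instance.
On the other hand, if one of the new instances has a unique solution, then by \eqref{eq.embedding}, its data determine a rational signal up to sign, and we accept.
The running time is bounded as before.
\end{proof}

\section{Phase retrieval from $M+O(M/\log M)$ measurements}

The previous section showed that no design avoids subset sum problems whose size is on the order of $M/k$.
In this section, we show that a good design avoids anything larger.

Two ensembles suggest how to proceed.
The identity basis together with $\delta_1+\cdots+\delta_M$ has excess $1$, and its last measurement involves all of the unknown signs at once.
The identity basis together with $\{\delta_1+\delta_m\}_{m=2}^M$, which appears at the end of~\cite{FMNW}, has excess $M-1$ and compares each sign with the first one separately.
For $1\leq k\leq M-1$, we interpolate between the two:

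\medskip
\noindent\textbf{Measurement design}
\begin{itemize}
\item Partition $\{2,\ldots,M\}$ into nonempty sets $G_1,\ldots,G_k$ of size at most $g:=\lceil(M-1)/k\rceil$
\item Let $\Psi_{M,k}$ consist of $\delta_1,\ldots,\delta_M$, followed by $\delta_1+\sum_{m\in G_i}\delta_m$ for $i=1,\ldots,k$
\end{itemize}

\noindent\textbf{Phase retrieval procedure} (given $b\geq0$)
\begin{itemize}
\item For each $i$, find signs $\{\varepsilon_m\}_{m\in G_i}$ with $|b_1+\sum_{m\in G_i}\varepsilon_mb_m|=b_{M+i}$
\item If this is impossible for some $i$, report that $b$ is inconsistent
\item Otherwise, output $(b_1,\varepsilon_2b_2,\ldots,\varepsilon_Mb_M)$
\end{itemize}

\begin{theorem}
\label{thm.star}
The ensemble $\Psi_{M,k}$ is almost injective, and the above procedure is a phase retrieval algorithm for it.
The procedure amounts to solving $2k$ instances of \textsc{SubsetSum} with at most $g$ numbers each, and so it runs in time $2^{M/k}\poly(B)$.
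\end{theorem}

\begin{proof}
Suppose $x'\neq\pm x$ has the same measurements as $x$.
Negating $x'$ if necessary, we may write $x'=\varepsilon\circ x$ with $\varepsilon_1=1$, and then $\varepsilon$ takes the value $-1$ somewhere in some $G_i$.
For this $i$, we have
\begin{equation*}
x_1+\sum_{m\in G_i}\varepsilon_mx_m=\pm\bigg(x_1+\sum_{m\in G_i}x_m\bigg).
\end{equation*}
With either sign, this is a nontrivial linear equation in $x$.
The ambiguous signals thus lie in finitely many hyperplanes.

If $b$ is consistent, then some solution has $x_1=b_1$.
With this entry fixed, the last $k$ measurements constrain disjoint sets of signs, so the procedure is correct.
The $i$th constraint says that the $b_m$'s with $m\in G_i$ and $\varepsilon_m=-1$ sum to one of the two values $\frac12(b_1+\sum_{m\in G_i}b_m\pm b_{M+i})$, and this can be decided by trying all subsets.
\end{proof}

Taking $k=\lceil(M-1)/\log_2M\rceil$ gives an explicit almost injective family with polynomial-time phase retrieval, and any excess $k=\Omega(M/\log M)$ would do as well.
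By Theorem~\ref{thm.hard}(b), this order of growth cannot be reduced unless ETH fails, and below it, the exponent $M/k$ is optimal up to a constant factor.
Theorem~\ref{thm.star} also explains why the reduction in Section~2 has to allow large numbers: for $\Psi_{M,k}$, integer data of polynomial magnitude can be handled by dynamic programming.

The ensemble $\Psi_{M,k}$ owes its efficiency to the small supports of the rows of its check matrix.
For a full spark ensemble, every such row has more than $M$ nonzero entries, and so one might expect full spark ensembles to stay hard for longer.
To show that they do not, we use a check matrix whose entries have wildly different sizes.
An equation $\sum_n\pm c_n=0$ is easy to solve when each term exceeds the sum of the smaller ones, as in the superincreasing knapsacks of Merkle and Hellman~\cite{MH}.
The data $b$ can destroy this property in any one row of \eqref{eq.signs}, but as we will see, $b$ has too few degrees of freedom to do much damage in all $k$ rows at once.

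\begin{theorem}
\label{thm.spark}
For any $M\geq2$ and $k\geq1$, one can sample in time $\poly(N)$ a full spark ensemble $\Phi\subseteq\mathbb{Q}^M$ of size $N=M+k$, along with a check matrix, such that the following holds with probability at least $1-2^{-N}$:
For every rational $b$, all solutions of $|\Phi^*x|=b$ can be listed in time $2^{2N/k}\poly(B)$.
\end{theorem}

For constant $N/k$, bounds of the form $2^{O(N/k)}$ on the \textit{number} of solutions are known for random linear codes over large finite fields, as a case of zero-error list recovery~\cite{BCDZ}.
Our concern here is with finding them.

\begin{proof}
Pick a prime $p\in(N,2N]$, put $T:=Np+1$, and let $Q$ be the least power of $2$ with $Q\geq8N^7$.
Draw exponents $c_{in}$ independently and uniformly from $\{1,\ldots,Q\}$, and define
\begin{equation*}
H_{in}:=(n^{i-1}\bmod p)\,T^{c_{in}},\qquad i=1,\ldots,k,\quad n=1,\ldots,N,
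\end{equation*}
with residues taken in $\{1,\ldots,p-1\}$.
Let the rows of $\Phi$ be a rational basis for the null space of $H$.
Modulo $p$, the matrix $H$ is Vandermonde with distinct nodes, and so any $k$ of its columns are independent.
A nonzero member of $L$ therefore has at most $N-k-1=M-1$ zero entries, meaning $\Phi$ is full spark.

Given $b\geq0$, we may ignore the indices with $b_n=0$.
For the others, put $\beta_n:=\lfloor\log_Tb_n\rfloor$, and call $\ell_{in}:=\beta_n+c_{in}$ the \textit{level} of $n$ in row $i$.
Then
\begin{equation*}
T^{\ell_{in}}\leq H_{in}b_n<pT^{\ell_{in}+1}.
\end{equation*}
In each row, sort the indices by decreasing level, and say that two consecutive indices form a \textit{tie} if their levels differ by at most $1$.
If $n$ is not the first member of a tie in row $i$, then the terms that come after it sum to less than $NpT^{\ell_{in}-1}<H_{in}b_n$.
In any solution of \eqref{eq.signs}, the signed sum of the terms before $n$ must then be nonzero, with $\varepsilon_n$ of the opposite sign.
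Hence, if row $i$ has $\tau$ ties, we can branch at the first member of each tie to obtain at most $2^\tau$ candidate sign patterns, and then test each against \eqref{eq.signs}.
It now suffices to show that with the stated probability, no $b$ has $2N$ ties in all rows combined, since then some row has $\tau<2N/k$.

Suppose some $b$ has at least $2N$ ties, and select $2N$ of them.
Each gives an equation
\begin{equation}
\label{eq.tie}
\beta_n+c_{in}-\beta_{n'}-c_{in'}=\Delta,\qquad\Delta\in\{0,1\}.
\end{equation}
View these ties as edges $\{n,n'\}$ of a multigraph on $\{1,\ldots,N\}$, and note that the edges from any one row form a forest.
Along each edge, we have $|\beta_n-\beta_{n'}|\leq Q$.
The equations are unaffected by shifting $\beta$ on a connected component, and so they have a solution $\beta\in\{0,\ldots,NQ-1\}^N$.

Now fix such a $\beta$ and a list of $2N$ equations \eqref{eq.tie} that form a forest in each row.
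In every tree, the exponent at one vertex determines the exponents at the others, and so the equations all hold with probability at most $Q^{-2N}$.
There are at most $(2N^3)^{2N}$ lists, and a union bound gives a failure probability of at most
\begin{equation*}
(2N^3)^{2N}(NQ)^NQ^{-2N}=(4N^7/Q)^N\leq2^{-N}.\qedhere
\end{equation*}
\end{proof}

\section{The stability of almost injective measurements}

So far, the quantity $2^{M/k}$ has measured running time, and our lower bounds have rested on complexity assumptions and on carefully chosen signals.
In this section, we show that the same quantity measures sensitivity to noise, unconditionally and for typical signals.
To fix a scale, we work with \textit{Parseval frames}, that is, tight frames normalized so that $\Phi\Phi^*=I$.
Any spanning ensemble $\Phi$ has a Parseval version $(\Phi\Phi^*)^{-1/2}\Phi$ with the same subspace $L$.

\begin{definition}
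The \textit{stability} of a Parseval frame $\Phi$ at a signal $x$ is
\begin{equation*}
\lambda(x):=\inf_{x'\neq\pm x}\frac{\big\||\Phi^*x'|-|\Phi^*x|\big\|}{\min\{\|x'-x\|,\|x'+x\|\}}.
\end{equation*}
\end{definition}

In words, $1/\lambda(x)$ is the largest factor by which an error in the measurements of $x$ can be amplified.
The worst-case constant $\inf_x\lambda(x)$ is studied in~\cite{BW,BCMN}, but it vanishes whenever $N<2M-1$.
In keeping with almost injectivity, we consider a random $x$ instead.

\begin{theorem}
\label{thm.stability}
Take $1\leq k\leq M-1$ and $q\in(0,1)$, and let $x$ be a standard Gaussian vector in $\mathbb{R}^M$.
\begin{itemize}
\item[(a)] For every Parseval frame of size $N=M+k$, with probability at least $1-q$,
\begin{equation*}
\lambda(x)\leq80\,q^{-2}N^{3/2}\,2^{-M/k}.
\end{equation*}
\item[(b)] For the Parseval version of $\Psi_{M,k}$, with probability at least $1-q$,
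\begin{equation*}
\lambda(x)\geq\tfrac{1}{32}\,q^{3/2}N^{-5/2}\,2^{-M/k}.
\end{equation*}
\end{itemize}
\end{theorem}

Part (a) is a sphere-packing argument.
We thicken the set of stable signals in the $k$ directions orthogonal to $L$, and then observe that exponentially many reflections of the result must be disjoint.

\begin{proof}
Since $\Phi^*$ is an isometry onto $L$, we identify $x$ with $y=\Phi^*x$, which is a standard Gaussian vector in $L$.

(a) Let $\lambda_0$ denote the claimed bound.
We always have $\lambda\leq1$, so we may assume $\lambda_0\leq1$.
Put $J:=\{n:\|\varphi_n\|^2\geq1/2\}$.
The nonnegative numbers $1-\|\varphi_n\|^2$ sum to $k$, and so fewer than $2k$ indices lie outside $J$; that is, $|J|\geq M-k+1$.
Set $\theta:=q/(4N)$.
For $n\in J$, the entry $y_n$ has variance at least $1/2$, and so $|y_n|<\theta$ with probability at most $2\theta$.
These events have total probability at most $q/2$, and it remains to show that the closed set
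\begin{equation*}
A:=\{y\in L:\lambda(y)\geq\lambda_0\text{ and }|y_n|\geq\theta\text{ for all }n\in J\}
\end{equation*}
has probability $P\leq q/2$.

Put $\rho:=\lambda_0\theta/2$ and $U:=\{y+e:y\in A,~e\in L^\perp,~\|e\|<\rho\}$.
Fix $n_0\in J$, and consider the sign vectors $\varepsilon$ that equal $1$ outside $J\setminus\{n_0\}$.
There are at least $2^{M-k}$ of them, and we claim that the sets $\varepsilon\circ U$ are disjoint.
Indeed, if $\varepsilon\circ U$ meets $\varepsilon'\circ U$, then there exist $y,y'\in A$ such that
\begin{equation*}
\|\varepsilon'\circ\varepsilon\circ y-y'\|<2\rho\leq\theta.
\end{equation*}
In particular, $\||y|-|y'|\|<2\rho$, and so $\|y'-sy\|<2\rho/\lambda_0=\theta$ for some $s\in\{\pm1\}$.
Combining these gives $\|\varepsilon'\circ\varepsilon\circ y-sy\|<2\theta$, which forces $\varepsilon'_n\varepsilon_n=s$ for every $n\in J$.
Taking $n=n_0$ shows that $s=1$, and so $\varepsilon=\varepsilon'$.

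The ball of radius $\rho$ in $L^\perp$ contains an open cube of side $2\rho/\sqrt{k}$ about the origin, and the standard normal density exceeds $1/5$ on $[-1,1]$.
The standard Gaussian measure of $U$ in $\mathbb{R}^N$ is therefore at least $P\cdot(2\rho/(5\sqrt{k}))^k$.
Sign changes preserve this measure, so disjointness implies that it is at most $2^{k-M}$.
Rearranging gives
\begin{equation*}
P\leq\bigg(\frac{10\sqrt{k}\,2^{-M/k}}{\lambda_0\theta}\bigg)^k=\bigg(\frac{q}{2}\sqrt{\frac{k}{N}}\bigg)^k\leq\frac q2.
\end{equation*}

(b) Here, $L^\perp$ is spanned by the vectors $\nu_i:=\delta_1+\sum_{m\in G_i}\delta_m-\delta_{M+i}$ for $i=1,\ldots,k$.
Suppose $\varepsilon\in\{\pm1\}^N$ is not constant on the support of $\nu_i$.
Then $\varepsilon\circ\nu_i\notin L^\perp$, since otherwise its last $k$ entries would force it to be a multiple of $\nu_i$.
It thus has a nonzero integer inner product with some row of $\Psi_{M,k}$, and this row is a member of $L$ of norm at most $\sqrt{N}$.
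Consequently, $\langle\varepsilon\circ\nu_i,y\rangle$ is Gaussian with standard deviation at least $1/\sqrt{N}$, and for any $\mu>0$, its absolute value is less than $\mu\sqrt{N}$ with probability at most $\mu N$.

Up to sign, there are at most $k2^{g+1}\leq4N2^{M/k}$ such vectors $\varepsilon\circ\nu_i$.
Take $\mu:=q2^{-M/k}/(8N^2)$.
By a union bound and Markov's inequality, with probability at least $1-q$, all of these inner products are at least $\mu\sqrt{N}$ in absolute value and $\|y\|^2\leq2N/q$.
Assume this occurs.
The supports of the $\nu_i$'s cover all indices and share the first, so every nonconstant $\varepsilon$ is nonconstant on one of them.
Since $\|\nu_i\|\leq\sqrt{N}$, it follows that $\varepsilon\circ y$ has distance at least $\mu$ from $L$.

Now take any $y'\in L\setminus\{\pm y\}$, and choose $\varepsilon$ so that $\varepsilon_ny_ny'_n\geq0$ for every $n$.
Then $D:=\||y'|-|y|\|=\|y'-\varepsilon\circ y\|$.
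If $\varepsilon$ is constant, the ratio in the definition of $\lambda$ is at least $1$.
Otherwise, $D\geq\mu$ and $\|y'-y\|\leq D+2\|y\|$, and so the ratio is at least
\begin{equation*}
\frac{D}{D+2\|y\|}\geq\frac{\mu}{\mu+2\sqrt{2N/q}}\geq\frac{\mu}{4\sqrt{N/q}}=\tfrac{1}{32}\,q^{3/2}N^{-5/2}\,2^{-M/k}.\qedhere
\end{equation*}
\end{proof}

By Theorem~\ref{thm.stability}, tight frames can keep noise amplification polynomial for most signals exactly when $k=\Omega(M/\log M)$, which is also where polynomial-time phase retrieval becomes available.
For stability, the ensemble $\Psi_{M,k}$ is optimal up to polynomial factors.
For running time, a factor of about $2$ remains between the sizes of the subset sum problems in Theorems~\ref{thm.embedding} and~\ref{thm.star}, and we do not know whether it can be removed.
Our arguments also depend on the phases being signs, and they do not settle the conjecture in~\cite{FMNW} that every explicit almost injective family of $2M$ complex vectors is $\NP$-hard.
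The real case suggests a sharper question: Is $2M+\Theta(M/\log M)$ the threshold for efficient and stable phase retrieval in $\mathbb{C}^M$?

\end{document}
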